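# Characterizing the Size of Convex Programs for the Optimal 0–1 Loss with a Test-time Attacker

Claude

*Autonomous unpublished manuscript*

## Abstract

The smallest loss that any classifier can achieve against a test-time attacker is a natural yardstick for defenses. For $n$ examples from $K$ classes, Dai et al. express this loss as a linear program with up to $n^K$ constraints. We determine how far that program can be compressed. Allow a relative error $\delta$ in the loss and a relative error $\eta$ in the budget of an $\ell_p$ attacker. The smallest program then has worst-case size
$$n^{\Theta(\min\{K,\ 1/\delta,\ \eta^{-a(p)}\})},$$
where $a(1)=2$ and $a(p)=\max\{1,p-1\}$ for $1<p\le\infty$. The upper bound comes from explicit linear programs, which also produce near-optimal classifiers. The lower bound is unconditional, applies to semidefinite programs with arbitrary auxiliary variables, and holds in dimension $O(\log n)$. For the $\ell_2$ attacker with any number of classes, we also show that the optimal loss has a polynomial-time approximation scheme, but no fully polynomial one unless P = NP.

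## 1 Introduction

The loss of a classifier on adversarial examples is hard to interpret without knowing how much of it is unavoidable. With two classes, the unavoidable part is the value of a transport problem of quadratic size [6, 23]. With more classes, there are two equivalent descriptions. Dai et al. [9] give a linear program (LP) on a *conflict hypergraph*, and García Trillos et al. [14] give a multimarginal transport problem. Both grow exponentially with the number of classes. Computations therefore discard interactions among more than a few examples [9, 15]. The error estimates in those works depend on the dataset or on the unknown optimal attack. They do not say how large a program must be to reach a given accuracy.

This paper answers that question for every $\ell_p$ attacker. Our **first contribution** is *a version of the conflict hypergraph characterization whose size exponent does not depend on the number of classes or the dimension.* We round any solution of the LP truncated at order $m$ to a classifier, increasing the error on each example by a factor of at most $\frac{m(K-1)}{(m-1)K}$. This factor is sharp. We also give a second LP, which places all of its error in the attacker's budget.

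Truncation is only one way to shrink the program, and auxiliary variables or semidefinite constraints might do much better. Our **second contribution** is *a proof that the better of our two LPs is optimal among all linear and semidefinite formulations, up to a constant factor in the exponent.* This holds for every $p\in[1,\infty]$, jointly in the number of classes and the two tolerances. In particular, the exponential dependence on $K$ in [9] is necessary for an exact formulation, even for the $\ell_2$ attacker.

Our **final contribution** is *two further limits on computing the optimal loss.* For general attackers, we determine the optimal exponent of an LP to within a factor of two. For the $\ell_2$ attacker, we show that inverse-polynomial accuracy is NP-hard.

§2 states the main theorem, §3 constructs the small programs, §4 gives the lower bounds, and §5 discusses related work and limitations. Proofs are in Appendix A, and the two sum-of-squares results that we quote are in Appendix B.

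## 2 Characterizing the Size of Programs for Optimal 0–1 Loss

### 2.1 Problem Formulation

**Notation.** Let $\mathcal V\subseteq\mathcal X\times[K]$ be a set of $n\ge2$ labeled examples. We identify a distribution $P$ on $\mathcal V$ with its vector of masses, some of which may be zero. For $q\in\mathbb R^{\mathcal V}$ and $e\subseteq\mathcal V$, write $q(e)=\sum_{v\in e}q_v$.

**The optimal loss.** An attacker may replace $x$ by any point of a neighborhood $N(x)\ni x$. A soft classifier $h$ maps each input to a probability vector on $[K]$. The optimal loss is
$$L^*(P)=\inf_h\ \mathbb E_{(x,y)\sim P}\Big[\sup_{\tilde x\in N(x)}\big(1-h(\tilde x)_y\big)\Big].$$

**The conflict hypergraph.** A set of examples is a *hyperedge* if their labels are distinct and their neighborhoods have a common point. Define
$$\mathcal P=\{q\ge0:\ q(e)\le1\text{ for every hyperedge }e\}.$$
Dai et al. [9, Lemma 1 and Corollary 1] prove that a vector $q\geq 0$ lies in $\mathcal P$ exactly when some classifier satisfies $h(\tilde x)_y\ge q_{(x,y)}$ for all $(x,y)\in\mathcal V$ and $\tilde x\in N(x)$. Hence
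$$L^*(P)=1-\max_{q\in\mathcal P}P^Tq.\tag{1}$$
Their classifier gives label $y$ the largest value $q_{(x,y)}$ with $\tilde x\in N(x)$, and distributes any remaining probability arbitrarily.

For the $\ell_p$ attacker with budget $\epsilon$, we take $\mathcal X=\mathbb R^d$ and let $N(x)$ be the closed $\ell_p$ ball of radius $\epsilon$ about $x$. We then write $\mathcal P_\epsilon$ and $L^*_\epsilon$.

### 2.2 Approximate formulations of the optimal loss

In (1), the constraints depend on the examples and the attacker, and the distribution appears only in the objective. We consider all linear and semidefinite programs with this property.

**Definition 1.** A *semidefinite formulation of size $R$* is a nonempty set
$$Q=\{q\in\mathbb R^{\mathcal V}:\ A(q,u)\succeq0\text{ for some }u\},$$
where $A$ is an affine map into the symmetric $R\times R$ matrices. It is *linear* if $A$ is diagonal, so that it consists of $R$ linear inequalities. Its value is $L_Q(P)=1-\sup_{q\in Q}P^Tq$.

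The formulation is *$(\delta,\eta)$-accurate* if, for every $P$ on $\mathcal V$,
$$(1-\delta)L^*_\epsilon(P)\le L_Q(P)\le L^*_{(1+\eta)\epsilon}(P).$$
It is *weakly $(\delta,\eta)$-accurate* if, for every $P$ on $\mathcal V$,
$$L^*_\epsilon(P)-\delta\le L_Q(P)\le L^*_{(1+\eta)\epsilon}(P)+\delta.$$

Accuracy implies weak accuracy. Equation (1) is a $(0,0)$-accurate linear formulation of size at most $n^K+n$.

### 2.3 The optimal size

For $K\ge2$ and $\delta,\eta\in[0,1)$, set
$$\kappa=\min\{K,\ 1/\delta,\ \eta^{-a(p)}\},\qquad a(p)=\begin{cases}2,&p=1,\\1,&1<p\le2,\\p-1,&2\le p\le\infty.\end{cases}$$
The second term of the minimum is infinite if $\delta=0$. The third is infinite if $\eta=0$ or $p=\infty$.

**Theorem 1 (Size of programs for the optimal loss).** *For each $p\in[1,\infty]$ there are constants $c_p,C_p>0$ such that the following hold for all $K\ge2$ and $\delta,\eta\in[0,1)$.*

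1. *For every dimension $d$, every set of $n\geq2$ examples and every budget, there is a $(\delta,\eta)$-accurate linear formulation $Q$ of size at most $n^{C_p\kappa}$. An optimal solution yields a classifier whose loss at budget $\epsilon$ is at most $L_Q(P)/(1-\delta)$.*
2. *Suppose $\kappa\ge C_p$. For all sufficiently large $n$, there are $n$ examples in $\{-1,0,1\}^d\times[K]$ and a budget for which every weakly $(\delta,\eta)$-accurate semidefinite formulation has size at least $n^{c_p\kappa}$. Here $d=O(\log n)$, with a constant depending on $p$ and $\kappa$.*

| Attacker | Optimal exponent of $n$, up to constants | Upper bound | Lower bound |
|---|---|---|---|
| $\ell_1$ | $\min\{K,1/\delta,\eta^{-2}\}$ | §3.1, §3.2 | §4.1 |
| $\ell_p$, $1<p\le2$ | $\min\{K,1/\delta,\eta^{-1}\}$ | §3.1, §3.2 | §4.1 |
| $\ell_p$, $2<p<\infty$ | $\min\{K,1/\delta,\eta^{-(p-1)}\}$ | §3.1, §3.2 | §4.1 |
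| $\ell_\infty$, any $\eta<1$ | $\min\{K,1/\delta\}$ | §3.1 | §4.1 |
| Arbitrary neighborhoods | $\min\{K,1/\delta\}$ | §3.1 | §4.1, §4.2 |

Table 1: Worst-case size of the smallest formulation of the optimal 0–1 loss.

## 3 Bounding the Optimal 0–1 Loss with Small Programs

This section gives the two LPs behind the first part of Theorem 1.

### 3.1 Two-sided bounds via truncated hypergraphs

Here the attacker is arbitrary. For $2\le m\le K$, let $\mathcal P^{\le m}$ be obtained from $\mathcal P$ by dropping the constraints of hyperedges with more than $m$ vertices. Its value $L^*(m,P)$ is the truncation lower bound of [9].

Let $\psi:[0,1]\to[0,1]$ be the piecewise linear interpolation of the points $(0,0)$, $(1/m,1/K)$ and $(1,1)$. Its second piece has slope
$$\rho_m=\frac{m(K-1)}{(m-1)K}<\frac m{m-1}.$$

**Lemma 1 (Rounding a truncated solution).** *If $t_1,\dots,t_K\ge0$ and every $m$ of these numbers have sum at most $1$, then $\sum_i\psi(t_i)\le1$. Consequently, with $\psi$ applied to each coordinate,*
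$$\psi(\mathcal P^{\le m})\subseteq\mathcal P\subseteq\mathcal P^{\le m}.$$

Thus the rounded vector satisfies all the discarded constraints, although we never list them.

**Corollary 1 (Sharp truncation ratio).** *For every attacker and every $P$,*
$$L^*(m,P)\le L^*(P)\le\rho_mL^*(m,P).\tag{2}$$
*If $q$ solves the truncated LP, the classifier built from $\psi(q)$ has loss at most $\rho_mL^*(m,P)$. The constant $\rho_m$ is the best possible for every $m$ and $K$.*

For $p\in\{1,2,\infty\}$ and rational data, a hyperedge can be recognized in polynomial time by linear or convex quadratic programming. Taking $m=\min\{K,\lceil1/\delta\rceil\}$ therefore gives a polynomial-time approximation scheme, with $K$ and $d$ part of the input.

**Other losses and distributions.** The convex function $t^{\log K/\log m}$ agrees with $\psi$ at the three interpolation points, so it lies below $\psi$. Hence (2) holds for the optimal cross-entropy loss with the ratio $\log K/\log m$.

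Finite support is also inessential. In the side-information game of [9], a classifier $h(\tilde x,C)$ receives a list $C$ of $m$ labels that contains the true one. Applying Lemma 1 to $t_y=\min_{C\ni y}h(\tilde x,C)_y$ gives a classifier that needs no list. At every input, its error is at most $\rho_m$ times the error of $h$ on the worst list.

*Takeaway:* For ten classes, $\rho_3=1.35$ and $\rho_4=1.2$. The order-four values computed in [9] for MNIST and CIFAR-10 therefore determine the optimal loss to within 20%.

### 3.2 Two-sided bounds via candidate adversarial examples

If the budget may grow slightly, the attacker can be confined to a short list of points.

**Lemma 2 (Candidate points).** *Let $1\le p<\infty$ and $0<\eta<1$. For any $n\geq2$ points in $\mathbb R^d$, there is a set $Z\subseteq\mathbb R^d$ of size $n^{O_p(\eta^{-a(p)})}$ with the following property. Every subset of the points that lies in a ball of radius $\epsilon$ also lies within distance $(1+\eta)\epsilon$ of a single $z\in Z$.*

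For $p=2$ this is the core-set theorem for enclosing balls [3, 4], and the same greedy argument works for $1<p<\infty$. For $p=1$ we use an online prediction argument.

Introduce a variable $u_{z,y}$ for each $z\in Z$ and each label $y$ that occurs in $\mathcal V$. Let $Q_Z$ be the set of $q\ge0$ for which some $u\ge0$ satisfies
$$\sum_yu_{z,y}\le1\quad(z\in Z),\qquad q_{(x,y)}\le u_{z,y}\quad\text{whenever }\|x-z\|_p\le(1+\eta)\epsilon.\tag{3}$$

**Corollary 2 (LP on candidate points).** *The formulation $Q_Z$ has size at most $n+(2n+1)|Z|$, and $\mathcal P_{(1+\eta)\epsilon}\subseteq Q_Z\subseteq\mathcal P_\epsilon$.*

This construction explains two features of Theorem 1. At $\eta=1$, the data points themselves can serve as $Z$ in any norm, so size $O(n^2)$ suffices. Also, covering each neighborhood by a net gives $|Z|\le n(3/\eta)^d$. For fixed $\eta>0$, size $n^{2+o(1)}$ therefore suffices when $d=o(\log n)$. So the logarithmic dimension in our lower bound cannot be reduced.

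## 4 Limits on Computing the Optimal 0–1 Loss

### 4.1 Lower bounds for $\ell_p$ attackers via sums of squares

We encode a constraint satisfaction problem as a dataset whose large hyperedges correspond to nearly consistent assignments. The main obstacle is that removing points from a set can reduce its enclosing radius. An inconsistent assignment might then fit in a small ball after a few classes are dropped. To obtain an exponent linear in $1/\delta$, we must exclude this even when a constant fraction of the classes is dropped.

**Definition 2.** A *diagram* is a $w$-regular bipartite multigraph on the node set $[k]$. Its edges are called *wires* and form a set $W$ of size $kw/2$. A *view* of a node assigns a symbol from $[t]$ to each wire at that node. A *selection* is a set of views with at most one view per node. It *matches* a wire if it has views at both ends of the wire and they assign it the same symbol.

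**Lemma 3 (Embedding views).** *Fix $p\in[1,\infty]$ and $\gamma\in(0,1)$. There are $\beta\in(0,1)$, $c>0$ and $k_0$ such that the following holds whenever $\eta\in[0,1)$ and $k_0\le k\le c\,\eta^{-a(p)}$. For every diagram on $[k]$ and every $t\ge2$, there are a budget $\epsilon>0$ and a map from views to $\{-1,0,1\}^d$, injective on the views of each node, such that:*

- *(a) the image of a selection that matches all wires lies in an $\ell_p$ ball of radius $\epsilon$;*
- *(b) the image of a selection that has at least $(1-\beta)k$ views and matches at most $(1-\gamma)|W|$ wires lies in no $\ell_p$ ball of radius $(1+\eta)\epsilon$.*

*The dimension is $d=O(\log t)$, with a constant depending on $p,\gamma,k,w$.*

We label the image of each view by its node. To pass from programs to matrices, we adapt the factorization method of [26, 17, 7]. The *psd rank* of a matrix is the least $r$ for which its entries can be written as $\operatorname{Tr}(U_iV_j)$ with $r\times r$ positive semidefinite matrices $U_i,V_j$. Requiring diagonal factors gives the *nonnegative rank*.

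**Lemma 4 (Factorization).** *Let $Q$ be a formulation of size $R$ on $n$ examples, and let $\sigma>0$. Let $\mathcal F$ be a family of subsets of $\mathcal V$ with $q'(e)\le b$ for all $e\in\mathcal F$ and $q'\in Q$. Let $\mathcal D$ be a family of vectors with $\sup_{q'\in Q}P^Tq'>P^Tq-\sigma$ for all $q\in\mathcal D$ and all distributions $P$. Then the matrix*
$$\big(b+\sigma|e|-q(e)\big)_{e\in\mathcal F,\ q\in\mathcal D}$$
*has psd rank at most $R+n+1$. If $Q$ is linear, its nonnegative rank obeys the same bound.*

We apply Lemma 3 to a random system of parity equations. Lemma 4 then factorizes a matrix to which the psd rank bound of Lee, Raghavendra and Steurer [22] applies. This gives the second part of Theorem 1.

### 4.2 Lower bounds for general attackers via counting

For unrestricted neighborhoods, any improvement on the ratio in (2) requires a large LP, whatever its form.

**Theorem 2.** *Fix $2\le m<K$ and $1\le\rho<\rho_m$. For infinitely many $n$, there are $n$ examples and an attacker such that every linear formulation with $L^*(P)/\rho\le L_Q(P)\le L^*(P)$ for all $P$ has size*
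$$\Omega\big(n^{(m+1)/2}/\sqrt{\log n}\big).$$

*Takeaway:* Suppose $m\ge3$ is the least order at which (2) guarantees a desired ratio. Truncation has size at most $n^m+n$, and every LP with that guarantee needs size $n^{m/2-o(1)}$ in the worst case.

### 4.3 Hardness of high accuracy

The preceding bounds concern formulations. The next one concerns all algorithms.

**Theorem 3.** *For the $\ell_2$ attacker, with $K$ and $d$ part of the input, it is NP-hard to approximate $L^*_\epsilon(P)$ within additive error $1/(2K^2)$. This holds for inputs in $\{0,1\}^d$ with a bounded number of examples per class.*

The scheme of §3.1 therefore cannot be made polynomial in $1/\delta$ unless P = NP.

## 5 Discussion and Related Work

**Related Work:** Equation (1) and the truncation lower bound are due to Dai et al. [9]. Feige et al. [12] gave a related fractional characterization of a finite corruption game. The characterization has been developed for general distributions [14], general losses [13] and countable supports [27]. It has also been used to compare randomized and deterministic classifiers [16, 27]. These works do not bound the size of arbitrary formulations from below.

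The closest work is that of García Trillos et al. [15]. Their Proposition 3.1 bounds the truncation error by $\sum_{j>m}(j/m-1)\Lambda_j$, where $\Lambda_j$ is the mass of $j$-way interactions in an optimal untruncated attack. Inequality (2) can also be deduced from this estimate, using the identity $L^*=\sum_j(j-1)\Lambda_j$. Lemma 1 adds a classifier and a guarantee for each example, and §4 shows that the resulting trade-off is optimal. For $m=2$, the ratio $2-2/K$ is Hochbaum's bound for vertex cover in $K$-colorable graphs [19], and a corresponding rounding appears in [27].

Several of our tools come from other areas. Core-sets were used to approximate Čech complexes in [21], and dimension-free Helly theorems for uniformly convex spaces appear in [20]. Our $\ell_1$ argument uses the potential method of online prediction [8]. A related inverse-square dependence on accuracy is known for the closest substring problem [2]. Theorem 2 adapts Rothvoss's counting argument [24]. Theorem 3 uses Feige and Kilian's idea of obtaining fractional covers from zero-knowledge proofs [10], and a private comparison in the style of [11]. NP-hardness of the related Wasserstein barycenter problem is proved in [1].

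**Discussion and Limitations:** Once the number of classes exceeds $1/\delta$, it no longer affects the order of the size exponent. Tolerance in the budget helps by an amount that depends on the norm. For $\ell_\infty$, it does not change the order of the exponent until the budget doubles. We do not determine the leading constants in Theorem 1. Our size bounds are worst-case and concern feasible sets that do not depend on $P$. They are not running-time bounds, and they leave room for much smaller programs on particular datasets.

## References

[1] J. Altschuler and E. Boix-Adserà. Wasserstein barycenters are NP-hard to compute. *SIAM J. Math. Data Sci.*, 2022.

[2] A. Andoni, P. Indyk, and M. Pătraşcu. On the optimality of the dimensionality reduction method. *FOCS*, 2006.

[3] M. Bădoiu and K. Clarkson. Smaller core-sets for balls. *SODA*, 2003.

[4] M. Bădoiu, S. Har-Peled, and P. Indyk. Approximate clustering via core-sets. *STOC*, 2002.

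[5] K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.

[6] A. N. Bhagoji, D. Cullina, and P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.

[7] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. Approximation limits of linear programs (beyond hierarchies). *FOCS*, 2012.

[8] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[9] S. Dai, W. Ding, A. N. Bhagoji, D. Cullina, B. Y. Zhao, H. Zheng, and P. Mittal. Characterizing the optimal 0–1 loss for multi-class classification with a test-time attacker. *NeurIPS*, 2023. arXiv:2302.10722.

[10] U. Feige and J. Kilian. Zero knowledge and the chromatic number. *J. Comput. Syst. Sci.*, 1998.

[11] U. Feige, J. Kilian, and M. Naor. A minimal model for secure computation. *STOC*, 1994.

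[12] U. Feige, Y. Mansour, and R. Schapire. Robust inference for multiclass classification. *ALT*, 2018.

[13] C. A. García Trillos and N. García Trillos. Lower bounds on adversarial robustness for multiclass classification with general loss functions. arXiv:2510.01969, 2025.

[14] N. García Trillos, M. Jacobs, and J. Kim. The multimarginal optimal transport formulation of adversarial multiclass classification. *JMLR*, 2023.

[15] N. García Trillos, M. Jacobs, J. Kim, and M. Werenski. An optimal transport approach for computing adversarial training lower bounds in multiclass classification. arXiv:2401.09191, 2024.

[16] L. Gnecco Heredia, M. Sammut, M. S. Pydi, R. Pinot, B. Negrevergne, and Y. Chevaleyre. Unveiling the role of randomization in multiclass adversarial classification: Insights from graph theory. *AISTATS*, 2025.

[17] J. Gouveia, P. Parrilo, and R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 2013.

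[18] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.*, 2001.

[19] D. Hochbaum. Efficient bounds for the stable set, vertex cover and set packing problems. *Discrete Appl. Math.*, 1983.

[20] G. Ivanov. No-dimension Helly's theorem in uniformly convex Banach spaces. Preprint, 2024.

[21] M. Kerber and R. Sharathkumar. Approximate Čech complexes in low and high dimensions. arXiv:1307.3272, 2013.

[22] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015. arXiv:1411.6317.

[23] M. S. Pydi and V. Jog. Adversarial risk via optimal transport and optimal couplings. *ICML*, 2020.

[24] T. Rothvoss. Some 0/1 polytopes need exponential size extended formulations. *Math. Program.*, 2013.

[25] G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. *FOCS*, 2008.

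[26] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 1991.

[27] Y. Zhang, Y. Zhu, Y. Yang, and P. He. Countable conflict hypergraphs characterize hidden-seed randomized multiclass robustness. arXiv:2612.11274, 2026.

## A Proofs

### A.1 Upper bounds

**Proof of Lemma 1.** The slopes of $\psi$ are $m/K\le1$ and $\rho_m\ge1$. So $\Psi(t)=\sum_i\psi(t_i)$ is convex and nondecreasing on $[0,1]^K$. It equals $0$ at the origin, and it equals $1$ at $\mathbf 1/m$ and at each standard basis vector $\mathbf e_i$.

Order the numbers so that $t_1\ge\dots\ge t_K$. Coordinatewise,
$$t\le(mt_m)\frac{\mathbf 1}m+\sum_{i<m}(t_i-t_m)\mathbf e_i.$$
The coefficients are nonnegative and have sum $t_1+\dots+t_m\le1$. Convexity and monotonicity give $\Psi(t)\le1$.

Now let $q\in\mathcal P^{\le m}$ and let $e$ be a hyperedge. Subsets of $e$ are hyperedges, so the values $(q_v)_{v\in e}$, padded with zeros, satisfy the hypothesis. Hence $\sum_{v\in e}\psi(q_v)\le1$. This proves the first inclusion, and the second is immediate. ∎

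**Proof of Corollary 1.** A convex piecewise linear function lies above the extension of each of its pieces, so $1-\psi(t)\le\rho_m(1-t)$. Apply this to each coordinate of an optimal $q$, average under $P$, and use Lemma 1.

For sharpness, take $K$ equally likely examples with the same input and distinct labels. Then $L^*(m,P)=1-1/m$ and $L^*(P)=1-1/K$. ∎

**Proof of Lemma 2.** Rescale so that $\epsilon=1$. Let $S$ be a nonempty subset of the points that lies in a unit ball.

*The case $1<p<\infty$.* Put $s=\max\{2,p\}=a(p)+1$. The standard uniform convexity inequalities for $\ell_p$ (see [5]) state that
$$\Big\|\frac{u+v}2\Big\|^s+\lambda\|u-v\|^s\le\frac{\|u\|^s+\|v\|^s}2,$$
with $\lambda=2^{-p}$ for $p\ge2$ and $\lambda=(p-1)/4$ for $p\le2$.

Let $z_T$ and $r_T$ be the center and radius of a smallest ball containing a finite set $T$. Take $u=x-z_T$ and $v=x-z$, where $x\in T$ is farthest from $(z_T+z)/2$. That distance is at least $r_T$, so for every $z$,
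$$\max_{x\in T}\|x-z\|^s\ge r_T^s+2\lambda\|z-z_T\|^s.\tag{4}$$

Start with a singleton $T_1\subseteq S$, and write $z_j,r_j$ for the center and radius of $T_j$. While some $x\in S$ has $\|x-z_j\|>1+\eta$, set $T_{j+1}=T_j\cup\{x\}$.

The radii are nondecreasing and at most $1$, so $g_j=1+\eta-r_j$ lies in $[\eta,2)$. The triangle inequality gives $\|z_{j+1}-z_j\|\ge g_{j+1}$. By (4),
$$s(g_j-g_{j+1})\ge r_{j+1}^s-r_j^s\ge2\lambda g_{j+1}^s.$$
Hence at most $1+\frac s{2\lambda}\theta^{1-s}$ of the $g_j$ lie in $[\theta,2\theta)$. Summing over $\theta=2^i\eta<2$ with $i\geq0$ shows that the process stops within $O_p(\eta^{1-s})$ steps. Let $Z$ consist of the centers $z_T$ of all subsets $T$ up to that size.

*The case $p=1$.* Put $b=\lceil6/\eta\rceil$, $T=b^2$ and $\pi(D)=\min\{1,\max\{0,D/b\}\}$. Consider bits $\sigma_1,\dots,\sigma_T$, of which $J$ equal one, and let $D_i=\sum_{l\le i}(2\sigma_l-1)$. We claim that
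$$\sum_{i=1}^T|\sigma_i-\pi(D_{i-1})|\le\min\{J,T-J\}+\frac{3J}b.\tag{5}$$

Let $\Phi(D)=\sum_{l=1}^D\pi(l)$, which is zero for $D\le0$. If $\sigma_i=0$, the $i$th term equals $\Phi(D_{i-1})-\Phi(D_i)$. If $\sigma_i=1$, it is at most $1+1/b+\Phi(D_{i-1})-\Phi(D_i)$. The sum is therefore at most $J+J/b-\Phi(2J-T)$. This proves (5) when $J\le T/2$. Otherwise, use $\Phi(2J-T)\ge2J-T-b$ and $b=T/b<2J/b$.

Fix $x_0\in S$. For a point $x$, a coordinate $j$ and a real number $\theta$, let $\sigma_x(j,\theta)$ indicate that $\theta$ lies between $x_0(j)$ and $x(j)$. Then
$$x(j)=x_0(j)+\int\operatorname{sgn}(\theta-x_0(j))\,\sigma_x(j,\theta)\,d\theta,\qquad\|x-x'\|_1=\sum_j\int|\sigma_x-\sigma_{x'}|\,d\theta.$$
Given $x_1,\dots,x_{i-1}$, form $D_{i-1}(j,\theta)$ from their bits. Define $z_i$ by the first formula, with $\pi(D_{i-1}(j,\theta))$ in place of $\sigma_x(j,\theta)$. The integrand is a step function of bounded support, and
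$$\|x-z_i\|_1\le\sum_j\int|\sigma_x-\pi(D_{i-1})|\,d\theta\qquad\text{for every }x.$$

Choose $x_i\in S$ farthest from $z_i$, for $i=1,\dots,T$. Let $z^*$ be the center of a unit ball containing $S$. At each $(j,\theta)$ we have $\min\{J,T-J\}\le\sum_i|\sigma_{x_i}-\sigma_{z^*}|$. Integrating (5) gives
$$\sum_{i=1}^T\|x_i-z_i\|_1\le\sum_{i=1}^T\|x_i-z^*\|_1+\frac3b\sum_{i=1}^T\|x_i-x_0\|_1\le T(1+\eta).$$
So some $z_i$ is within $1+\eta$ of all of $S$. Each $z_i$ is determined by a sequence of at most $T$ data points. Let $Z$ contain the points determined by all such sequences. There are at most $n^{T+1}$ of them. ∎

**Proof of Corollary 2.** The size bound counts the inequalities in (3) and the sign constraints.

A hyperedge $e$ at budget $\epsilon$ lies within $(1+\eta)\epsilon$ of some $z\in Z$. Its labels are distinct, so $q(e)\le\sum_yu_{z,y}\le1$ for $q\in Q_Z$.

Conversely, take $q\in\mathcal P_{(1+\eta)\epsilon}$. Let $u_{z,y}$ be the largest $q_{(x,y)}$ with $\|x-z\|_p\le(1+\eta)\epsilon$, or zero if there is none. For fixed $z$, one maximizer per label forms a hyperedge at budget $(1+\eta)\epsilon$. Hence (3) holds. ∎

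**Proof of Theorem 1, part 1.** If $\kappa=\min\{K,1/\delta\}$, use $\mathcal P^{\le m}$ with $m=\min\{K,\lceil1/\delta\rceil\}$. Its size is at most $n^m+n$. We have $1/\rho_m\ge1-\delta$, since either $m=K$ or $m\ge1/\delta$. Corollary 1 gives both the accuracy and the classifier.

Otherwise $\kappa=\eta^{-a(p)}$, with $p<\infty$ and $\eta>0$. Use $Q_Z$, which is $(0,\eta)$-accurate and has size $n^{O_p(\kappa)}$. Its optimal solution lies in $\mathcal P_\epsilon$, so it gives a classifier of loss at most $L_{Q_Z}(P)$. ∎

### A.2 The embedding

**Proof of Lemma 3.** First let $p=\infty$. Give each wire a block of $\lceil\log_2t\rceil$ coordinates. A view writes the binary code of each of its symbols, with digits $\pm1$, in the corresponding block. It is zero on the other blocks. Take $\epsilon=1/2$ and $\beta=\gamma/4$.

In (a), the values in each coordinate lie in $\{0,1\}$ or in $\{0,-1\}$, so radius $1/2$ suffices. In (b), the nodes without a view touch at most $\beta kw=\gamma|W|/2$ wires. Some wire therefore receives two different symbols. The two images are at distance $2$, which forces radius at least $1>(1+\eta)\epsilon$.

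Now let $p<\infty$ and write $a=a(p)$. The coordinates of the embedding will be independent copies of a random function $\xi$ from views to $\{-1,0,1\}$. The moment $\lambda=\mathbb E|\xi(v)|^p$ will be the same for every view $v$. For a selection $S$ with $s$ views that matches $\mu$ wires, put
$$\nu=\frac{2\mu}{sw}\in[0,1],\qquad\Lambda(S)=\mathbb E\min_{z\in\mathbb R}\frac1s\sum_{v\in S}|\xi(v)-z|^p.$$
We choose $\xi$ so that, for a positive and strictly increasing function $\varphi$ depending only on $p$,
$$1-\frac{\Lambda(S)}\lambda\le(1+o(1))\,\varphi(\nu)\,s^{-1/a},\quad\text{with equality if }S\text{ matches all wires}.\tag{6}$$
Here $o(1)$ tends to zero as $k\to\infty$, uniformly over diagrams, alphabets and selections with $s\ge k/2$.

For $p>1$, let $r=1/(p-1)$. Hölder's inequality and its equality case give, for $A,B>0$,
$$\min_z\big(A|1-z|^p+B|z|^p\big)=(A^{-r}+B^{-r})^{-1/r}.\tag{7}$$

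*The coordinate for $2\le p<\infty$.* Choose a uniformly random wire $\omega$. Independently, mark each symbol with probability $1/k$. Set $\xi(v)=1$ if $v$ assigns a marked symbol to $\omega$, and $\xi(v)=0$ otherwise. Then $\lambda=2/k^2$.

The number $J=\sum_{v\in S}\xi(v)$ is at most $2$ and has mean $s\lambda$. Let $\mu'\le sw/2$ count the wires that receive two different symbols from $S$. Then $\Pr[J=2]=(\mu/k+\mu'/k^2)/|W|$, and so
$$\nu':=\frac{2\Pr[J=2]}{s\lambda}=\frac{2(\mu+\mu'/k)}{sw}\in[\nu,\nu+1/k].$$
By (7), for $J\in\{1,2\}$ the minimum of $\sum_{v\in S}|\xi(v)-z|^p$ is $J\theta_J$, where
$$\theta_J=\Big(1+\big(\tfrac J{s-J}\big)^r\Big)^{-1/r}=1-\frac{1+o(1)}r\Big(\frac Js\Big)^r.$$
Thus $\Lambda(S)/\lambda=(1-\nu')\theta_1+\nu'\theta_2$. Since $r=1/a$, this gives (6) with $\varphi(\nu)=(1+(2^r-1)\nu)/r$.

*The coordinate for $1\le p<2$.* By König's theorem, the wires split into $w$ perfect matchings. Choose one of them uniformly. Choose also an independent uniform sign for each pair of a wire and a symbol. The node of a view $v$ meets exactly one wire $\omega$ of the chosen matching. Let $\xi(v)$ be the sign of the pair $(\omega,v(\omega))$. Then $\lambda=1$.

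Put $Y=\sum_{v\in S}\xi(v)$. Condition on the matching, and suppose $S$ matches $\mu_0$ of its wires. Then $Y$ is a sum of independent symmetric terms, of which $\mu_0$ are $\pm2$ and $s-2\mu_0$ are $\pm1$. Its conditional variance $V=s+2\mu_0$ lies in $[s,2s]$. Moreover $\mathbb EV=s(1+\nu)$ and $\mathbb EY^4\le12s^2$.

If $p>1$, then by (7) the minimum in $\Lambda(S)$ equals $G(Y/s)$, where $G(\pm1)=0$ and
$$G(u)=\Big(\frac{(1+u)^{-r}+(1-u)^{-r}}2\Big)^{-1/r}=1-\frac{r+1}2u^2+O_p(u^4).$$
The error bound holds on all of $[-1,1]$. Taking expectations gives (6) with $a=1$ and $\varphi(\nu)=(r+1)(1+\nu)/2$.

If $p=1$, the minimum equals $1-|Y|/s$. The central limit theorem for bounded summands and the fourth moment bound show that the conditional mean of $|Y|$ is $(1+o(1))\sqrt{2V/\pi}$, uniformly in $\mu_0$. Jensen's inequality gives (6) with $a=2$ and $\varphi(\nu)=\sqrt{2(1+\nu)/\pi}$. If all wires are matched, then $V=2s$ always, so equality holds.

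*Separating the two kinds of selection.* For either coordinate, $\Lambda(S)$ takes the same value $\Lambda_0\le\lambda$ on all selections that match every wire. This value depends only on $p$ and $k$, and it is positive for large $k$.

Choose a minimizer $z_S(\xi)\in[-1,1]$ that depends only on the multiset of values $\xi(v)$, $v\in S$. If $S$ matches every wire, then
$$\mathbb E|\xi(v)-z_S(\xi)|^p=\Lambda_0\qquad\text{for each }v\in S.\tag{8}$$
For the first coordinate, this holds because each node meets $\omega$ with probability $2/k$, independently of $J$. For the second, it holds because the $k/2$ signs used by $S$ are exchangeable.

Choose $0<\beta\le\gamma/2$ so small that $\varphi(1-\gamma/2)(1-\beta)^{-1/a}<\varphi(1)$. A selection as in (b) has
$$\nu\le\frac{1-\gamma}{1-\beta}\le1-\frac\gamma2.$$
By (6), there are $c'\in(0,1]$ and $k_0$, depending only on $p$ and $\gamma$, such that for $k\ge k_0$ every such selection satisfies
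$$\Lambda(S)\ge\Lambda_0+4\tau\lambda\ge(1+4\tau)\Lambda_0,\qquad\tau=c'k^{-1/a}.\tag{9}$$

*Sampling coordinates.* Map $v$ to $x_v=(\xi_1(v),\dots,\xi_d(v))$, using independent copies of $\xi$. There are at most $k(1+t^w)^k$ pairs $(S,v)$ with $v\in S$. By Hoeffding's inequality, some $d=O(\log t)$ ensures that, with probability at least $2/3$, all the averages
$$\frac1d\sum_{j=1}^d|\xi_j(v)-z_S(\xi_j)|^p$$
are within $\tau\Lambda_0$ of their means.

Two distinct views of a node receive different values of $\xi$ with probability bounded below in terms of $k$ and $w$. After increasing the constant in $d$, the map is also injective at every node with probability at least $2/3$. Fix an outcome with both properties, and set $\epsilon^p=d(1+\tau)\Lambda_0$.

By (8), the center $(z_S(\xi_j))_{j\le d}$ proves (a). For $S$ as in (b) and any $z\in\mathbb R^d$, minimizing coordinate by coordinate and using (9) gives
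$$\max_{v\in S}\|x_v-z\|_p^p\ge\frac1s\sum_{v\in S}\|x_v-z\|_p^p\ge d(1+3\tau)\Lambda_0\ge(1+\tau)\epsilon^p.$$
The hypothesis gives $\eta\le(c/k)^{1/a}$. For small enough $c$, this implies $(1+\eta)^p<1+\tau$, which proves (b). ∎

### A.3 Lower bounds on size

**Proof of Lemma 4.** Fix $q\in\mathcal D$. We claim that $Q$ meets the open orthant $\{q':q'>q-\sigma\mathbf 1\}$. Otherwise a nonzero linear functional separates the two convex sets. It is bounded below on the orthant, so it is nonnegative, and we may normalize it to a distribution $P$. Then $\sup_{q'\in Q}P^Tq'\le P^Tq-\sigma$, contrary to the hypothesis. We can therefore choose $\hat q\ge q-\sigma\mathbf 1$ and $\hat u$ with $A(\hat q,\hat u)\succeq0$.

Let $F=\{(q',u):A(q',u)\succeq0\}$, and take a point of $F$ where $A$ has maximum rank. By averaging, its kernel lies in the kernel of $A$ at every point of $F$. Restrict $A$ to the affine hull of $F$ and to the orthogonal complement of this kernel. The result is a strictly feasible description of $F$.

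Semidefinite duality now gives, for each $e\in\mathcal F$, a matrix $Y_e\succeq0$ and a number $\mu_e\ge0$ such that $b-q'(e)=\operatorname{Tr}(Y_eA(q',u))+\mu_e$ on $F$. Hence
$$b+\sigma|e|-q(e)=\operatorname{Tr}\big(Y_eA(\hat q,\hat u)\big)+\mu_e+\sum_{v\in\mathcal V}\mathbf 1[v\in e]\,(\hat q_v-q_v+\sigma).$$
This is a block diagonal psd factorization of size $R+1+n$. If $A$ is diagonal, each $Y_e$ may be replaced by its diagonal. ∎

The proofs of Theorems 1 and 3 use the following completion. Take a bipartite multigraph with maximum degree at most $w$ and at most $k/2$ nodes on each side. Add *idle* nodes until each side has $k/2$ nodes. The two sides now have the same total degree deficit, so we can add *dummy* wires until the graph is $w$-regular. All views used below put one fixed symbol on every dummy wire.

**Proof of Theorem 1, part 2.**

*Step 1: a parity system of bounded degree.* Take $\Delta$ and $\alpha$ from Fact 1 in Appendix B, and set $w=216\Delta$. Consider a random system of $\Delta M$ equations in $M$ variables. A given equation shares a variable with at most $9\Delta$ others in expectation. Delete every equation that shares a variable with at least $w$ others. By two applications of Markov's inequality, at most $\Delta M/6$ equations are deleted with probability at least $3/4$.

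For every large $M$ we thus obtain a system with at most $\Delta M$ equations, in which each variable occurs at most $w$ times. Let $\operatorname{viol}:\{0,1\}^M\to\mathbb Z$ count its violated equations. Fact 1 gives
$$\operatorname{viol}\ge\Delta M/6\ \text{ everywhere},\qquad\tilde{\mathbb E}[\operatorname{viol}]=0.\tag{10}$$

*Step 2: parameters.* Take $\beta,c,k_0$ from Lemma 3 with $\gamma=1/(6w)$. Set
$$M=\Big\lfloor\frac{\min\{c,\beta/4\}\,\kappa}{2\Delta}\Big\rfloor,\qquad k=2\Delta M.$$
Then $k\le K$, $k\le c\,\eta^{-a(p)}$ and $\delta\le\beta/(4k)$. If $C_p$ is large enough, Step 1 applies, $k\ge k_0$ and $\alpha M\ge40$. Keep these parameters fixed, and put $t=\lceil n^{1/4}\rceil$.

*Step 3: the dataset.* Join each equation to its three variables by wires. Complete this graph to a $w$-regular diagram on $k$ nodes, so that $\gamma|W|=\Delta M/6$. We allow the following views.

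- An equation node puts any three symbols on its three original wires.
- A variable node puts a single symbol on all of its original wires.
- A node without original wires has just one view.

Embed the allowed views by Lemma 3, and label each by its node. This gives a set $\mathcal V$ of at most $kt^3\le n$ examples when $n$ is large. To reach exactly $n$, add arbitrary examples, first appending $O(\log n)$ zero coordinates if needed. A formulation for the enlarged set projects to one for $\mathcal V$ with the same size and accuracy. It therefore suffices to bound the size $R$ of a weakly accurate formulation $Q$ for $\mathcal V$.

*Step 4: inequalities valid on $Q$.* For $I=\{i_1<\dots<i_M\}\subseteq[t]$, put the symbol $i_j$ on every original wire of variable $j$. The resulting selection $e_I$ matches all wires, so it is a hyperedge of size $k$ at budget $\epsilon$. The uniform distribution on $e_I$ has optimal loss at least $1-1/k$. Weak accuracy gives
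$$q'(e_I)\le1+k\delta\le1+\beta/2\qquad\text{for all }q'\in Q.\tag{11}$$

*Step 5: vectors that $Q$ nearly dominates.* Let $\chi\in\{0,1\}^t$. Obtain $U_\chi$ from $\mathcal V$ by removing each view $(i,i',i'')$ of an equation node for which $(\chi_i,\chi_{i'},\chi_{i''})$ violates the equation.

Consider a selection inside $U_\chi$. Give a variable the bit $\chi_i$ if its selected view carries the symbol $i$, and give the remaining variables arbitrary bits. Every equation whose three original wires are matched is then satisfied. By (10), at least $\gamma|W|$ wires are unmatched.

Lemma 3(b) now shows that every hyperedge at budget $(1+\eta)\epsilon$ meets $U_\chi$ in fewer than $(1-\beta)k$ points. Therefore
$$q^\chi=\frac{\mathbf 1_{U_\chi}}{(1-\beta)k}\in\mathcal P_{(1+\eta)\epsilon}.$$
By weak accuracy, every distribution $P$ satisfies
$$\sup_{q'\in Q}P^Tq'\ge P^Tq^\chi-\delta>P^Tq^\chi-\frac\beta{2k}.\tag{12}$$

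*Step 6: psd rank.* By (11) and (12), Lemma 4 applies with $b=1+\beta/2$ and $\sigma=\beta/(2k)$. So the matrix with entries $1+\beta-q^\chi(e_I)$ has psd rank at most $R+n+1$. Write $\chi_I=(\chi_{i_1},\dots,\chi_{i_M})$. Since $|e_I\cap U_\chi|=k-\operatorname{viol}(\chi_I)$,
$$1+\beta-q^\chi(e_I)=f(\chi_I),\qquad f=\frac{\operatorname{viol}-\beta^2k}{(1-\beta)k}.$$
The function $f$ does not depend on $t$, and it is nonnegative because $q^\chi(e_I)\le1$. By (10), $\tilde{\mathbb E}f<0$, so $\deg_{\rm sos}f>\alpha M$. Fact 2 gives
$$R+n+1\ge C_f\,(t/\log t)^{(\alpha M-2)/4}.$$
We have $n\le t^4$ and $\alpha M\ge40$. Hence $R\ge t^{\alpha M/5}\ge n^{\alpha M/20}$ for all large $n$. Since $M=\Omega_p(\kappa)$ and $d=O(\log n)$, the theorem follows. ∎

**Proof of Theorem 2.** Let $t\ge K$ be prime. Take the examples to be $\mathcal V=[K]\times\mathbb F_t$, labeled by the first coordinate, so that $n=Kt$. Let $\mathcal C$ consist of the graphs over $[K]$ of the $t^{m+1}$ polynomials of degree at most $m$. Two members of $\mathcal C$ share at most $m$ examples.

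Each $\mathcal F\subseteq\mathcal C$ defines an attacker on the input space $\mathcal V\cup\mathcal C$, with
$$N(v)=\{v\}\cup\{e\in\mathcal F:v\in e\},\qquad N(e)=\{e\}.$$
Its hyperedges are the singletons and the subsets of members of $\mathcal F$. Suppose every such attacker has a linear formulation $Q$ of size at most $R$ with the stated accuracy. Put $R'=R+n+1$. We will encode each $\mathcal F$ with $O(R'^2\log R')$ bits.

Since $\rho<\rho_m$, there is a constant $\sigma>0$ with $(1-1/K)/\rho=1-1/m+2\sigma$. For $e\in\mathcal F$, the uniform distribution on $e$ shows that $q'(e)\le K/m-2\sigma K$ on $Q$. For $g\in\mathcal C\setminus\mathcal F$, the vector $\mathbf 1_g/m$ lies in $\mathcal P$. As $L_Q\le L^*$, Lemma 4 gives nonnegative vectors $u_e,v_g\in\mathbb R^{R'}$ with
$$b_0-|e\cap g|/m=\langle u_e,v_g\rangle\qquad(e\in\mathcal F,\ g\in\mathcal C\setminus\mathcal F),$$
where $b_0=K/m-\sigma K$.

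Rescale each coordinate so that its maximum over the $u_e$ is $1$. If a coordinate vanishes on all the $u_e$, set it to zero in all the $v_g$. The inner products are at most $K$, so now $u_e\in[0,1]^{R'}$ and $v_g\in[0,K]^{R'}$.

Among the vectors $(1,\mathbf 1_e,u_e)$ with $e\in\mathcal F$, choose a basis of their span with maximum volume. Let $\mathcal B\subseteq\mathcal F$ index it, so that $|\mathcal B|\le2R'$. By Cramer's rule, each of the vectors is a combination of the basis with coefficients in $[-1,1]$. For $e\in\mathcal B$, round the entries of $u_e$ down to multiples of $\zeta=\sigma/(5R'^2)$, obtaining $\bar u_e$. Record $\mathcal B$ and these rounded vectors. This takes $O(R'^2\log R')$ bits.

We claim that $g\in\mathcal C$ lies outside $\mathcal F$ exactly when some $v\in[0,K]^{R'}$ satisfies
$$\big|b_0-|e\cap g|/m-\langle\bar u_e,v\rangle\big|\le\zeta KR'\qquad\text{for all }e\in\mathcal B.\tag{13}$$
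If $g\notin\mathcal F$, take $v=v_g$. Suppose instead that $g\in\mathcal F$ and that (13) holds. Replacing $\bar u_e$ by $u_e$ at most doubles the bound. Expanding $(1,\mathbf 1_g,u_g)$ in the basis then gives
$$|b_0-K/m-\langle u_g,v\rangle|\le4\zeta KR'^2<\sigma K.$$
This is impossible, because $b_0-K/m=-\sigma K$ and $\langle u_g,v\rangle\ge0$.

The record therefore determines $\mathcal F$. There are $2^{t^{m+1}}$ families, so $R'^2\log R'=\Omega(n^{m+1})$. Since $m\ge2$, the difference $R'-R=n+1$ is negligible, and the bound follows. ∎

### A.4 NP-hardness

**Proof of Theorem 3.** Take a 3CNF formula with no tautological clause and no unused variable. For a clause $C$, let $I_C$ be its set of variables, and let $\phi_C\in\{0,1\}^{I_C}$ be its falsifying assignment.

Create nodes $A_j,B_j$ for each variable and nodes $A_C,B_C,\Pi_C,R_C$ for each clause. Wire $A_C$ to $\Pi_C$, to $R_C$ and to each $A_j$ with $j\in I_C$. Wire $B_C$ to $\Pi_C$, to $R_C$ and to each $B_j$ with $j\in I_C$. This graph is bipartite. Complete it to a $w$-regular diagram of polynomial size, and let $K$ be its number of nodes. On the original wires, allow the following views.

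- A node $A_j$ or $B_j$ puts one bit on all of its wires.
- The node $\Pi_C$ puts one permutation of $\{0,1\}^{I_C}$ on both of its wires.
- The node $R_C$ puts two different strings from $\{0,1\}^{I_C}$ on its two wires.
- The node $A_C$ puts any bits $u\in\{0,1\}^{I_C}$ on its variable wires and any permutation $\pi$ on its wire to $\Pi_C$. It puts $\pi(u\oplus\phi_C)$ on its wire to $R_C$.
- The node $B_C$ does the same, with $\pi(u)$ on its wire to $R_C$.

The alphabet and the number of views per node are bounded. Map each view to the indicator vector of its $w$ wire–symbol pairs, and label it by its node. Let $P$ choose a uniform node and then a uniform allowed view of that node.

Consider a selection of $K$ views that matches $\mu$ wires. The mean squared distance of its points from their centroid is
$$w-\frac{Kw+2\mu}{K^2}.$$
If all wires are matched, this equals $w-2w/K$, and all the points are equidistant from the centroid. Otherwise it is larger by at least $2/K^2$. Choose a rational budget of polynomial bit length with
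$$w-2w/K\le\epsilon^2<w-2w/K+2/K^2.$$
The centroid minimizes mean squared distance. So the hyperedges of size $K$ are exactly the allowed selections that match all wires.

Such a selection gives bits $u_j$ at $A_j$ and $u'_j$ at $B_j$. The view at $R_C$ forces $u|_{I_C}\oplus\phi_C\ne u'|_{I_C}$, so $u\oplus u'$ satisfies every clause. If the formula is unsatisfiable, all hyperedges therefore have size at most $K-1$. The constant vector $1/(K-1)$ is then feasible, and $L^*_\epsilon(P)\le1-1/(K-1)$.

Suppose instead that $x$ satisfies the formula. Choose a uniform bit string $u$ and independent uniform permutations $\pi_C$, and set $u'=u\oplus x$. These choices define a random hyperedge $e$ of size $K$.

Its view at each node is uniform. For the $A$, $B$ and $\Pi$ nodes, this holds because each of $u$ and $u'$ is uniform and independent of the permutations. For $R_C$, it holds because a uniform permutation sends two distinct strings to a uniform pair of distinct strings. Hence every $q\in\mathcal P_\epsilon$ satisfies
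$$P^Tq=\frac1K\,\mathbb E\,q(e)\le\frac1K,$$
and $L^*_\epsilon(P)\ge1-1/K$. The two cases differ by more than $1/K^2$, so an approximation within $1/(2K^2)$ distinguishes them. ∎

## B Sums of squares

The degree of a function on $\{0,1\}^M$ is the degree of its multilinear expansion. For $f\ge0$, the *sum-of-squares degree* $\deg_{\rm sos}f$ is the least $D$ such that $f$ is a sum of squares of functions of degree at most $D/2$. We use two published results.

**Fact 1 (Grigoriev [18], Schoenebeck [25]).** *There are an integer $\Delta\ge1$ and a constant $\alpha>0$ with the following property. Choose $\Delta M$ equations modulo $2$ independently and uniformly, each involving three of $M$ variables. With probability tending to $1$ as $M\to\infty$:*

1. *Every assignment violates at least $\Delta M/3$ equations.*
2. *There is a linear functional $\tilde{\mathbb E}$ on the functions of degree at most $\alpha M$ such that $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}g^2\ge0$ whenever $\deg g\le\alpha M/2$, and $\tilde{\mathbb E}$ vanishes on the indicator that any given equation is violated.*

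**Fact 2 (Lee, Raghavendra and Steurer [22, Theorem 1.8]).** *For every $f:\{0,1\}^M\to\mathbb R_{\ge0}$ that is not identically zero, there is $C_f>0$ such that the following holds for all $t\ge2M$. The matrix $(f(\chi_I))$, with rows indexed by the $M$-element sets $I\subseteq[t]$ and columns by $\chi\in\{0,1\}^t$, has psd rank at least*
$$C_f\,(t/\log t)^{(\deg_{\rm sos}f-2)/4}.$$
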